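# Approximating Multiway Decision Trees by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision trees that identify the rows of a table using few attribute tests on average. Chakaravarthy, Pandit, Roy and Sabharwal proved that, for $N$ rows and attributes with any number of values, greedily minimizing the heaviest branch gives an approximation ratio of $4\log_2 N$. We give a short, self-contained proof of their theorem, with the smaller ratio $2\ln N$. It consists of one count of pairs and one telescoping sum.

## 1 Introduction

A technician looking for a fault, like a physician making a diagnosis, starts from a list of candidates and runs tests until one candidate remains. A test may have many outcomes, and each test may be chosen in the light of the earlier results. Such a strategy is a decision tree. This paper concerns a greedy rule for building the tree: always run the test whose worst outcome leaves the fewest candidates.

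**Problem Statement.** We are given a table with $N$ distinct rows, called *entities*, whose columns are called *attributes*. A decision tree reads attributes of an unknown entity until the entity is determined. Its cost is the number of attributes read, summed over all $N$ entities. The $\mathcal{DT}$ problem asks for a cheapest tree.

*Example:* Let the rows be $(1,1),(1,2),(1,3),(2,3)$. Starting with the first attribute costs $2+2+2+1=7$. The greedy rule starts with the second, which costs $1+1+2+2=6$. □

The problem is NP-hard even for binary attributes [1]. For that case, Kosaraju et al. [2], Dasgupta [3], and Adler and Heeringa [4] proved that the greedy rule has ratio $O(\log N)$. For attributes with $K$ values, Chakaravarthy et al. [5] obtained $O(\log K\log N)$ by maximizing the number of separated pairs. Chakaravarthy, Pandit, Roy and Sabharwal [6] removed the dependence on $K$ by proving the ratio $4\log_2N$ for the heaviest-branch rule. This is the theorem we reprove. Their proof decomposes the greedy tree into centroidal paths. It compares each path with an optimal tree through a two-to-one mapping of entities, adapting the analysis of Minimum Sum Set Cover (MSSC) by Feige et al. [7]. Li et al. [8] combined MSSC with an entropy argument to bound the ratio of the same rule by $O(\log N/\log C)$, where $C$ is the optimal average depth. Their bound is better than ours when $C$ is large.

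Other algorithms also achieve logarithmic ratios for multiway tests, and they handle more general settings, such as weighted entities or tests of unequal cost. Guillory and Bilmes [9] extended Dasgupta's analysis to these settings, and Gupta et al. [10] obtained $O(\log N)$ in full generality. Several papers aim specifically at simplicity. Cicalese et al. [11] introduced another greedy approach with short analyses; we know that paper only from its abstract. Zhuo and Nagarajan [12] obtained $8(1+\ln N)$ by comparing the non-completion probabilities of two trees. Szyfelbein [13] obtained $7.3\log_2N$ by a reduction to Maximum Coverage. As noted in [12], results on adaptive submodularity [14] give a ratio of about $2\ln N$ for a different greedy rule. Our contribution is therefore the proof, rather than a better ratio for the $\mathcal{DT}$ problem.

Our analysis has two ingredients. The first is to fix one optimal tree and charge each greedy node to the optimal depths of its entities, at a rate given by the drop in the logarithm of the number of candidates. This scheme is due to Dasgupta [3] and to Guillory and Bilmes [9], whose proofs are the closest to ours. It requires a lower bound saying that a set which no attribute splits well lies deep in every tree. They obtain such a bound by introducing a quadratic measure called shrinkage, proving that it is monotone under the deletion of entities, and running an induction over subtrees with collision probabilities.

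The second ingredient replaces those steps by one observation. Any two entities part at some node of the optimal tree, and at least one of them lacks the most frequent value of the attribute tested there. Counting pairs then gives the lower bound at once. Pairs were counted in other ways in [4, 5, 13], and the fact that a separated pair has a member outside the largest part is used in [13]. As in [8, 12], we measure frequencies in the greedy node's set even while walking in the optimal tree. We do so along the path of every entity, so we never single out a path or track which entities reach a node of the optimal tree. The resulting proof uses no induction, no path decomposition and no outside result.

Like [6], we treat only the case in which all entities have equal weight.

## 2 Preliminaries

Let $\mathcal E$ be the set of $N$ entities, and write $e.a$ for the value of attribute $a$ on entity $e$. Any two entities differ on some attribute.

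A *decision tree* is a rooted tree whose leaves are the entities. Every internal node tests an attribute, and the branches leaving it carry distinct values of that attribute. Starting at the root and taking the branch $e.a$ whenever $a$ is tested must lead to the leaf $e$. We call this route the *path of $e$*, and denote the number of internal nodes on it by $\ell_T(e)$. The cost of the tree $T$ is
$$\mathrm{cost}(T)=\sum_{e\in\mathcal E}\ell_T(e).$$

Throughout, $T^*$ is a fixed tree of minimum cost for the whole table, and $\ell^*(e)=\ell_{T^*}(e)$.

## 3 Greedy Algorithm

We recall the algorithm of [6]. For a nonempty set $S\subseteq\mathcal E$ and an attribute $a$, fix a value of $a$ that is most frequent in $S$. Let $\mathrm{Cover}(S,a)$ consist of the entities of $S$ having any other value; we say that $a$ *covers* them. The uncovered entities form a heaviest branch, so maximizing the coverage minimizes the size of that branch.

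> **Procedure Greedy($S$)**
> 1. If $S=\{e\}$, return the leaf $e$.
> 2. Choose an attribute $a$ maximizing $|\mathrm{Cover}(S,a)|$, breaking ties arbitrarily.
> 3. Return a node that tests $a$ and has, for each value $j$ of $a$ occurring in $S$, a branch $j$ leading to Greedy($\{e\in S: e.a=j\}$).

The rows are distinct, so the chosen attribute always splits $S$ and the procedure terminates. Let $\widetilde T$ be the output of Greedy($\mathcal E$).

**Theorem 1.** *For every table and every way of breaking ties,*
$$\mathrm{cost}(\widetilde T)\le(2\ln N)\,\mathrm{cost}(T^*).$$
*In particular, the approximation ratio is at most $4\log_2N$.*

## 4 Analysis of the Greedy Tree: Proof of Theorem 1

We use the following lemma, which is proved in Section 5.

**Lemma 1.** *Let $S$ be a set of $n\ge2$ entities such that $|\mathrm{Cover}(S,a)|\le c$ for every attribute $a$. Then*
$$n^2\le 2c\sum_{e\in S}\ell^*(e).$$

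For a node $v$ of $\widetilde T$, let $S_v$ be the set of entities whose paths contain $v$, and let $n_v=|S_v|$. If $v$ is internal, let $h_v$ be the size of its heaviest branch. By the greedy choice, no attribute covers more than $n_v-h_v$ entities of $S_v$. Lemma 1 and the inequality $1-x\le\ln(1/x)$ give
$$n_v\;\le\;2\Big(1-\frac{h_v}{n_v}\Big)\sum_{e\in S_v}\ell^*(e)\;\le\;2\ln\Big(\frac{n_v}{h_v}\Big)\sum_{e\in S_v}\ell^*(e).\tag{1}$$

An internal node $v$ adds one to the path length of exactly $n_v$ entities. Summing (1) over the internal nodes therefore yields
$$\mathrm{cost}(\widetilde T)=\sum_v n_v\;\le\;2\sum_{e\in\mathcal E}\ell^*(e)\sum_{v:\,e\in S_v}\ln\frac{n_v}{h_v}.$$

Fix $e$. If $w$ follows $v$ on the path of $e$ in $\widetilde T$, then $n_w\le h_v$, so $\ln(n_v/h_v)\le\ln n_v-\ln n_w$. These differences telescope to $\ln N$, since the path starts with $N$ entities and ends with one. Thus every inner sum is at most $\ln N$, which proves Theorem 1. □

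## 5 Bound on the Optimal Depths: Proof of Lemma 1

For $e\in S$, let $C(e)$ be the union of the sets $\mathrm{Cover}(S,a)$ over the attributes $a$ tested on the path of $e$ in $T^*$. Then $|C(e)|\le c\,\ell^*(e)$.

Consider distinct $e,f\in S$, and let $a$ be the attribute tested at the last node common to their paths in $T^*$. Since $e.a\ne f.a$, at least one of them belongs to $\mathrm{Cover}(S,a)$. Since $a$ is tested on both paths,
$$\text{at least one of $e$ and $f$ belongs to } C(e)\cap C(f).\tag{2}$$

Now count the ordered pairs $(e,f)\in S\times S$ with $f\in C(e)$. By (2), there are at least $\binom n2$ such pairs with $e\neq f$. Also by (2), at most one entity has $e\notin C(e)$, so there are at least $n-1\ge n/2$ such pairs with $e=f$. Hence
$$c\sum_{e\in S}\ell^*(e)\;\ge\;\sum_{e\in S}|C(e)|\;\ge\;\binom n2+\frac n2\;=\;\frac{n^2}{2}.\qquad\square$$

This completes the proof of Theorem 1. The remarks below are not needed for it.

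*Remark (relation to [3, 9]):* Ignoring the pairs with $e=f$ gives Lemma 1 with $n(n-1)$ in place of $n^2$. This already yields the ratio $4\ln N$, and hence the theorem of [6]. The weaker inequality can also be derived from the shrinkage bound of [9, Corollary 2], by applying $1-\sum_jp_j^2\le2(1-\max_jp_j)$ to the fractions $p_j$ of $S$ in the branches of an attribute. Observation (2) takes the place of that conversion and of the two lemmas behind the corollary.

*Remark (tightness):* The factor $2\ln N$ in Theorem 1 cannot be lowered below $\frac23\log_2N\approx0.96\ln N$. Let the entities be the $N=2^k$ binary strings of length $k\ge 2$. The attributes are the $k$ bits and two further attributes $b_0,b_1$, where $e.b_i=e$ if the last bit of $e$ is $i$, and $e.b_i=*$ otherwise. Testing $b_0$, and then $b_1$ if needed, costs $3N/2$. Among the strings with a given proper prefix, every attribute has a branch containing at least half of them, and the next bit splits them evenly. The greedy algorithm may therefore read all the bits in order, at cost $N\log_2N$.
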